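# Minimax and Adaptive Wavelet Estimation of Density Derivatives for Size-Biased Data with Vanishing, Growing, or Decaying Bias

Claude

*Autonomous unpublished manuscript*

Wang, Geng, and Jin obtained nearly optimal $L^p$ rates for the derivatives of a compactly supported density when the bias function is bounded above and below. We remove both restrictions. The known bias function is of order $|y|^\alpha$ near zero and $|y|^\gamma$ at infinity, with $\alpha\ge0$ and $\gamma\in\mathbb R$. The density has a bounded moment of order $\kappa>0$, $\kappa\ge\gamma$, and $f^{(d)}$ lies in a ball of $B^s_{r,q}$. For $1\le p<\infty$ and $s>\max\{0,1/r-d,1/r-1/p\}$, the minimax exponent is the least of four explicit numbers, provided that this minimum is positive. Otherwise no estimator is uniformly consistent. When the minimum is positive and attained only once, we determine the minimax risk over sufficiently large balls up to constants. An adaptive estimator attains it, except where a zero of the bias function at the origin dictates the rate. There it loses a logarithmic factor, which is the unavoidable price of adaptation. When the minimum is attained more than once, a logarithmic gap remains.

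## 1. Introduction

Wavelet thresholding is a standard way to recover a density of inhomogeneous smoothness. For direct observations and compact support, Donoho et al. [1] analysed its $L^p$ risk over Besov balls. Liu and Wang [2] treated derivatives.

Often, however, the chance of recording a value depends on the value itself. The i.i.d. observations $Y_1,\dots,Y_n$ then have the density

$$f_Y(y)=\frac{g(y)f(y)}{\mu},\qquad \mu=\int gf, \tag{1}$$

where $g$ is known, while the density $f$ and the constant $\mu$ are not. Our aim is to estimate $f^{(d)}$, $d\ge0$, in $L^p$ norm.

The basic example is length bias, $g(y)=y$, which vanishes at zero and is unbounded. If $g(y)$ is the probability of detecting an object at distance $y$, then $g$ decays at infinity.

Model (1) has a long history. In 1982, Vardi [3] studied maximum likelihood under length bias, and in 1991, Jones [4] introduced a weighted kernel estimator. In 2004, Efromovich [5] found sharp $L^2$ asymptotics, and in 2010, Chesneau [6] applied block thresholding under $L^p$ loss. The closest work to ours is that of Wang, Geng, and Jin [7] from 2014. They assume $0<g_1\le g\le g_2$, compact support, and $s>1/r$. For $r<p$, their Theorem 17 gives the optimal rate for $f^{(d)}$ up to a power of $\ln n$, with resolution levels that depend on $s$ and $r$. Two-sided bounds on $g$ are also assumed in later work such as [8].

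Unbounded support has been studied for direct observations and $d=0$. It produces a tail regime, in which [9–11] obtain adaptive rates up to logarithms; Sart [12] avoids the logarithms for $L^1$ loss. The effect of a zero at a finite point is known in regression and in Gaussian inverse problems [13–15].

Throughout this paper, $f$ is defined on $\Omega=\mathbb R$ or $\Omega=[0,\infty)$. We assume that $g$ is measurable and that, for constants $0<g_1\le g_2$, $\alpha\ge0$, and $\gamma\in\mathbb R$,

$$g_1g_0\le g\le g_2g_0,\qquad g_0(y):=\begin{cases}|y|^\alpha,&|y|\le1,\\ |y|^\gamma,&|y|>1.\end{cases} \tag{2}$$

We bound the $B^s_{r,q}$ norm of $f^{(d)}$ and the $\kappa$th absolute moment of $f$. The standing assumptions are $1\le p<\infty$, $1\le r,q\le\infty$, and, with $\sigma:=s+d$,

$$s>0,\quad \rho:=\sigma-\frac1r>0,\quad s':=s-\frac1r+\frac1p>0,\quad \kappa>0,\quad\kappa\ge\gamma. \tag{3}$$

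Put $\zeta:=(1+\kappa-1/r)/\sigma$ and

$$\nu_1:=\frac{s}{2\sigma+1},\quad \nu_2:=\frac{s'}{2\rho+1+\alpha},\quad \nu_3:=\frac{1+\kappa-1/p-d\zeta}{1+\kappa-\gamma+\zeta},\quad \nu_4:=\frac{\kappa s'}{(\kappa-\gamma)(\rho+1)}, \tag{4}$$

where $\nu_4=\infty$ if $\gamma=\kappa$. Let $\nu:=\min_i\nu_i$, and let $\iota$ be the number of indices with $\nu_i=\nu$.

For $\nu>0$, $\iota=1$, and sufficiently large balls, we show that the minimax risk has the exact order $n^{-\nu}$. The one exception is the classical sparse case $\alpha=0$, $\nu=\nu_2$, where the order is $(\ln n/n)^\nu$. For $\nu>0$ and $\iota>1$, we obtain the order only up to a power of $\ln n$.

The exponents $\nu_1$ and, for $\alpha=0$, $\nu_2$ are those of [7]. For $\alpha>0$, $\nu_2$ comes from a bump at the zero of $g$, as in [14, 15]. The exponent $\nu_3$ comes from oscillations spread over the tail, as in [9, 11]. The exponent $\nu_4$ comes from one narrow, remote bump that is rarely sampled. At $\gamma=0$ its formula is the one known for unbounded densities [16], and it is inactive under (3). A decaying $g$ can make it active even for very smooth densities. Adaptation to this remote bump is free, whereas adaptation to a bump at the zero of $g$ is not. As far as we know, the rates $\nu_3$ and $\nu_4$ are new for model (1).

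Our expansion is a quasi-interpolant in the spirit of de Boor and Fix [17], arranged so that no coefficient involves the zero of $g$. Our selection rule builds on the rank-dependent thresholds of [18, 19]. We apply it conditionally on local counts, and in the tails we let the local sample size determine its confidence level. This last choice avoids a logarithm in the fourth regime.

Section 2 introduces the function class and the expansion, and Section 3 estimates the coefficients. Section 4 proves the lower bounds. Section 5 defines the nonlinear estimator and proves the main theorem.

## 2. Wavelets and Besov Spaces

All function norms are taken over $\Omega$. Fix an integer $t>\sigma$, and let $\omega_m(v,h)_r$ be the $m$th modulus of smoothness in $L^r$. We use the norm

$$\|v\|_{B^s_{r,q}}:=\|v\|_r+\big\|\big(2^{js}\omega_{t-d}(v,2^{-j})_r\big)_{j\ge0}\big\|_{\ell_q}.$$

Different values of $t$ give equivalent norms.

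**Definition 1.** The class $\mathcal F$ consists of all probability densities $f$ on $\Omega$ such that

$$\|f^{(d)}\|_{B^s_{r,q}}\le L,\qquad \int|y|^\kappa f(y)\,dy\le M.$$

*Note.* We write $A\lesssim B$ if $A\le CB$, with $C$ independent of $n$, of $f\in\mathcal F$, and of all running indices. We write $A\sim B$ if also $B\lesssim A$. A *dyadic* number is an integer power of 2, and $n$ is always sufficiently large.

**Lemma 2.** *Let $f\in\mathcal F$, and let $I\subset\Omega$ denote an interval.*

*(i) For $0<h\le1$, there is $G_h\ge0$ with $\|G_h\|_r\lesssim h^\sigma$ such that $\inf_{\deg P<t}\int_I|f-P|\lesssim\int_IG_h$ whenever $|I|\lesssim h$.*

*(ii) If $|I|\le1$, then $f\lesssim|I|^{-1}\int_If+|I|^\rho$ a.e. on $I$. In particular, $\|f\|_\infty\lesssim1$.*

*(iii) $1\lesssim\int\min(g,1)f\le\mu\lesssim1$.*

*Proof.* (i) By [20, Chapter 6, Theorem 2.4], $\omega_m(v,h)_r$ is equivalent to the infimum of $\|v_1\|_r+h^m\|v_2^{(m)}\|_r$ over all decompositions $v=v_1+v_2$. Apply this to $v=f^{(d)}$ with $m=t-d$, and take $G_h=h^d|v_1|+h^t|v_2^{(t-d)}|$. Taylor's formula on $I$, applied to the $d$-fold primitives of $v_1$ and $v_2$, gives the claim.

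(ii) By (i) and Hölder's inequality, every such $I$ has a polynomial $P_I$ of degree less than $t$ with $|I|^{-1}\int_I|f-P_I|\lesssim|I|^\rho$. If $I'$ is a half of $I$, equivalence of norms on polynomials gives $\sup_{I'}|P_I-P_{I'}|\lesssim|I|^\rho$. Halving repeatedly towards a Lebesgue point and using $\rho>0$, we get $|f-P_I|\lesssim|I|^\rho$ a.e. on $I$. Finally, $\sup_I|P_I|\lesssim|I|^{-1}\int_I|P_I|$.

(iii) The upper bound follows from $g\lesssim1+|y|^\kappa$. By (ii) and Markov's inequality, a fixed set $\{c\le|y|\le C\}$ with $c>0$ carries at least half of the mass of $f$. On that set $g\gtrsim1$. □

Let $\varphi\in C^d$ be a Daubechies scaling function whose wavelet has at least $t$ vanishing moments [21]. It is supported in $[0,D_0]$, has orthonormal translates, and satisfies $\varphi=\sum_{l=0}^{D_0}b_l\varphi(2\cdot-l)$. Every polynomial $P$ of degree less than $t$ equals $\sum_k\langle P,\varphi(\cdot-k)\rangle\varphi(\cdot-k)$.

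If $\Omega=\mathbb R$, let $k$ range over $\mathbb Z$ and put $k^*=k$. If $\Omega=[0,\infty)$, let $k\ge-D_0$ and put $k^*=\max(k,0)$. Let $\tilde\varphi_k$ vanish outside $k^*+[1/3,2/3]$, be a polynomial of degree less than $t$ on this interval, and have the same moments of orders $0,\dots,t-1$ over $\mathbb R$ as $\varphi(\cdot-k)$. Up to translation, there are only finitely many such functions. Define $\tilde\psi_{0k}:=\tilde\varphi_k$ and, for $j\ge1$,

$$\tilde\psi_{jk}(y):=2^j\tilde\varphi_k(2^jy)-2^{j-1}\sum_lb_{k-2l}\,\tilde\varphi_l(2^{j-1}y).$$

At level $j$ we always write $h=2^{-j}$. With $D=3D_0+2$ and a known constant $C_0$,

$$|\tilde\psi_{jk}|\le C_0h^{-1}1_{S_{jk}},\qquad S_{jk}:=\{y\in\Omega:\ |y/h-k|\le D,\ |y|\ge h/3\}. \tag{5}$$

**Lemma 3.** *Let $f\in\mathcal F$, $F:=f/\mu$, and $c_{jk}:=\int F\tilde\psi_{jk}$. Then*

$$F=\sum_{j\ge0}\sum_kc_{jk}\varphi(2^j\cdot-k)\ \text{ in }L^1(\Omega),\qquad \|c_{j\cdot}\|_{\ell_r}\lesssim h^\rho. \tag{6}$$

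*Proof.* Put $Q_jF=\sum_k2^j\langle F,\tilde\varphi_k(2^j\cdot)\rangle\varphi(2^j\cdot-k)$. These operators are local, are uniformly bounded on $L^1$, and reproduce polynomials of degree less than $t$. Hence $Q_jF\to F$ in $L^1$. By the refinement equation, the $j$th term of the series is $Q_jF-Q_{j-1}F$, where $Q_{-1}=0$.

On polynomials of degree less than $t$, $\tilde\varphi_k$ acts as $\varphi(\cdot-k)$ does. Polynomial reproduction and orthonormality therefore show that $\tilde\psi_{jk}$ annihilates them for $j\ge1$. Lemma 2 gives $|c_{jk}|\lesssim h^{-1/r}\|G_h\|_{L^r(I_{jk})}$, where $I_{jk}$ is the convex hull of $S_{jk}$. These intervals have bounded overlap, so the bound follows. For $j=0$, use $\|c_{0\cdot}\|_{\ell_1}\lesssim1$. □

## 3. Estimation of the Coefficients

We first describe the selection rule. Its input is a finite family of numbers $x_k$, noise levels $\tau_k>0$, and a number $\Lambda\ge1$. For dyadic $a$, put $\pi_k(a):=\exp(-a^2/(16\tau_k^2))$ and

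$$V(a):=\sum_k\pi_k(a),\qquad U(a):=\#\{k:\pi_k(a)\ge e^{-\Lambda}\},\qquad T(a):=4V(a)+\min\{\Lambda,U(a)\}. \tag{7}$$

The layer $A(a):=\{k:a\le|x_k|<2a\}$ is *retained* if $\#A(a)>2T(a)$. Set $x_k^*=x_k$ on retained layers and $x_k^*=0$ elsewhere.

For a vector $\theta$, write $\mathcal N_\theta(a):=\#\{k:|\theta_k|\ge a\}$. Sums over $a$ run over all dyadic numbers.

**Lemma 4.** *Let $x_k=\theta_k+z_k$, where the $z_k$ are independent and $P(|z_k|\ge v)\le2\exp(-v^2/(2\tau_k^2))$ for $v>0$. Then*

$$E\|x^*-\theta\|_{\ell_p}^p\lesssim\sum_aa^p\min\{\mathcal N_\theta(a),T(a)\}+e^{-\Lambda}\sum_k\tau_k^p. \tag{8}$$

*Proof.* Let $Z(a)=\#\{k:|z_k|\ge a/2\}$ and $\Delta(a)=(Z(a)-T(a))_+$.

(i) We show that $E\Delta(a)\le4e^{-\Lambda}V(a)$. Since $P(|z_k|\ge a/2)\le2\pi_k^2$, we have $Ee^Z\le e^{4V}$. Also, $(z-m)_+\le e^{-m}(e^z-1)$ for $z,m\ge0$. If $U\ge\Lambda$, these facts give

$$E\Delta\le e^{-\Lambda}(1-e^{-4V})\le4e^{-\Lambda}V.$$

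If $U<\Lambda$, then $\Delta$ is at most the number of $k$ with $\pi_k<e^{-\Lambda}$ and $|z_k|\ge a/2$. Its mean is at most $2e^{-\Lambda}V$.

(ii) We count errors on retained layers. Always $\#A(a)\le\mathcal N_\theta(a/2)+T(a)+\Delta(a)$, so a retained layer satisfies

$$\#A(a)\le2\mathcal N_\theta(a/2)+2\Delta(a).$$

For dyadic $b$, consider the retained indices with $b/2\le|z_k|<b$. There are at most $T(b)+\Delta(b)$ of them. Each of them either has $|\theta_k|\ge b/4$ or lies in one of $A(b/4)$, $A(b/2)$, $A(b)$. Their number is therefore at most

$$7\min\{\mathcal N_\theta(b/8),T(b)\}+2\big(\Delta(b/4)+\Delta(b/2)+\Delta(b)\big).$$

(iii) Consider the remaining indices with $b\le|\theta_k|<2b$. Each of them either has $|z_k|\ge b/2$ or lies in a rejected layer among $A(b/2)$, $A(b)$, $A(2b)$. Since $T$ is nonincreasing, their number is at most

$$7\min\{\mathcal N_\theta(b),T(b/2)\}+\Delta(b).$$

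Multiply the counts in (ii) and (iii) by $(2b)^p$ and sum over $b$. Then (8) follows from (i) and $\sum_aa^p\pi_k(a)\lesssim\tau_k^p$. □

We now divide the coefficients into blocks. The *radius* of $(j,k)$ is the dyadic number $R$ with $R/2<(|k|+1)h\le R$. If $\alpha=0$, all radii below 1 are replaced by 1. A *block* consists of all indices with a given level, a given radius, and a given residue of $k$ modulo $2D+1$.

A nonempty block has $h\le R$ and at most $R/h$ elements. Its sets $S_{jk}$ are disjoint and lie in

$$O_R:=\{y\in\Omega:R/C_1\le|y|\le C_1R\},\qquad C_1:=6D+8.$$

When $\alpha=0$ and $R=1$, the lower bound on $|y|$ is omitted. By (2), $g\sim g_0(R)$ on $O_R$.

Fix an integer $K>p(d+1+\alpha)+1$. Within a block, we drop the index $j$ and put

$$\hat c_k:=\frac1n\sum_{i=1}^n\frac{\tilde\psi_{jk}(Y_i)}{g(Y_i)},\qquad N_k:=\#\{i\le n:Y_i\in S_{jk}\},\qquad u:=\frac{C_0}{nh\inf_{O_R}g}. \tag{9}$$

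With $\lambda_k:=EN_k$, (5) gives

$$|c_k|\le u\lambda_k\sim h^{-1}\int_{S_{jk}}f. \tag{10}$$

Apply rule (7) to those $\hat c_k$ with $N_k\ge K$, using $\tau_k=u\sqrt{N_k}$, and set all other coefficients to zero. Denote the result by $\hat c^*$.

Let $c_{(i)}$ be the $i$th largest $|c_k|$ in the block, with $c_{(i)}=0$ beyond the size of the block. Sums over the rank $i$ run over $1,2,4,\dots$.

**Lemma 5.** *Suppose that $\max_ku\lambda_k\le H$ and $\sum_ku\lambda_k\le BH$ in a block, where $H,B>0$. For nonrandom $\Lambda\ge1$, one has $E\|\hat c^*-c\|_{\ell_p}\lesssim e_1+e_2(\Lambda)+e_3(\Lambda)$, where*

$$\begin{aligned}
e_1&:=\sum_ii^{1/p}\min\Big\{c_{(i)},\sqrt{uH\ln(1+B/i)}\Big\},\\
e_2(\Lambda)&:=\sum_{i\le\Lambda}i^{1/p}\min\Big\{c_{(i)},\sqrt{uH\Lambda\min(1,B)}\Big\},\\
e_3(\Lambda)&:=ue^{-\Lambda/p}\Big(\sum_k\min\{\lambda_k^{p/2},\lambda_k^K\}\Big)^{1/p}.
\end{aligned} \tag{11}$$

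*Proof.* If $B<1$, replace $(H,B)$ by $(BH,1)$, which does not increase (11). So assume $B\ge1$.

A binomial variable $N$ with mean $\lambda$ has $m$th factorial moment at most $\lambda^m$. Consequently,

$$EN^m\le\lambda(\lambda+m-1)^{m-1},\qquad E\big(N^K1\{N\ge K\}\big)\le(K\lambda)^K. \tag{12}$$

Rosenthal's inequality [22] also gives $E|N-\lambda|^p\lesssim\lambda^{p/2}$ for $\lambda\ge1$.

(i) *Conditioning on the counts.* Given all $N_k$ of the block, the $\hat c_k$ are independent. Each is a sum of $N_k$ independent terms bounded by $u$ and has mean $c_kN_k/\lambda_k$. By Hoeffding's inequality, Lemma 4 applies conditionally with

$$\theta_k:=c_k(N_k/\lambda_k)1\{N_k\ge K\},$$

where $\theta_k=c_k=0$ if $\lambda_k=0$.

By (12), $E|\theta_k|^p\lesssim|c_k|^p$. If $\lambda_k\ge2K$, then $|\theta_k-c_k|\le2|c_k|\,|N_k/\lambda_k-1|$. Together with (10), this yields

$$E|\theta_k-c_k|^p\lesssim\min\{|c_k|,u\sqrt{\lambda_k}\}^p.$$

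Moreover, $\mathcal N_\theta(a)\le\mathcal N_c(a/2)+\mathcal N_{\theta-c}(a/2)$ and $\sum_aa^p\mathcal N_{\theta-c}(a/2)\lesssim\|\theta-c\|_{\ell_p}^p$. By (12) and Jensen's inequality, the last term of (8) has mean $\lesssim e_3(\Lambda)^p$. Hence

$$E\|\hat c^*-c\|_{\ell_p}^p\lesssim\sum_aa^p\min\{\mathcal N_c(a),G(a)\}+e_3(\Lambda)^p, \tag{13}$$

where $G(a):=ET(a)+\#\{k:u\sqrt{\lambda_k}\ge a\}$. Only $a\le H$ contributes to the sum.

(ii) *Estimating $G$.* Let $a\le H$ and $v=a^2/(uH)$. For an integer $1\le m\le1+v$, we have $(m-1)u\le H$. Thus (12) gives $\sum_kE(u^2N_k)^m\le B(2uH)^m$. Since $e^{-z}\le(m/z)^m$,

$$EV(a)\le B(32m/v)^m.$$

Take $m=1$ if $v\le64e$, and $m=\lfloor v/(32e)\rfloor$ otherwise. With $c_0=1/(64e)$, we obtain

$$EV(a)\lesssim\Phi:=B/(e^{c_0v}-1).$$

The second term of $G(a)$ is at most $(B/v)1\{v\le1\}\lesssim\Phi$. Since $U\le e^\Lambda V$, it follows that

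$$G(a)\lesssim\Phi+\min\{\Lambda,e^\Lambda\Phi\}.$$

Define $a_i>0$ by $a_i^2:=c_0^{-1}uH[\ln(1+B/i)+\Lambda1\{i\le\Lambda\}]$. For $a\le H$, we conclude that

$$G(a)\lesssim i\quad(a\ge a_i),\qquad G(a)\lesssim e^{-(a/a_1)^2}\quad(a\ge a_1). \tag{14}$$

(iii) *Summation.* The numbers $\beta_i:=\min(c_{(i)},a_i)$ decrease to zero. For $\beta_{2i}<a\le\beta_i$, the minimum in (13) is $\lesssim i$, so these $a$ contribute $\lesssim i\beta_i^p$. For $a>\beta_1$, the minimum vanishes unless $\beta_1=a_1<a\le H$. By (14), such $a$ contribute $\lesssim\beta_1^p$. The sum in (13) is therefore

$$\lesssim\sum_ii\beta_i^p\lesssim(e_1+e_2(\Lambda))^p.\qquad □$$

## 4. Lower Bounds

Fix a density $f_*$ on $\Omega$ that is the restriction of a function in $C_c^\infty(\mathbb R)$ and is positive on $[0,1]$. In this section we assume

$$L>\|f_*^{(d)}\|_{B^s_{r,q}},\qquad M>\int|y|^\kappa f_*. \tag{15}$$

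For an estimator $\hat v$ of $f^{(d)}$, write $\mathcal R_n(\hat v):=\sup_{f\in\mathcal F}E_f\|\hat v-f^{(d)}\|_p$. Part (i) below uses Assouad's method [23]. Part (iii) follows the idea of Lepski [24] and Brown and Low [25].

**Theorem 6.** *Assume (2), (3), and (15). For every sequence of estimators $\hat v$, the following hold.*

*(i) $\mathcal R_n(\hat v)\gtrsim n^{-\nu}$. In particular, uniform consistency is impossible if $\nu_3\le0$.*

*(ii) If $\alpha=0$, then $\mathcal R_n(\hat v)\gtrsim(\ln n/n)^{\nu_2}$.*

*(iii) If $\alpha>0$ and $E_{f_*}\|\hat v-f_*^{(d)}\|_p=O(n^{-\nu_2-\delta})$ for some $\delta>0$, then $\mathcal R_n(\hat v)\gtrsim(\ln n/n)^{\nu_2}$, with a constant depending on $\delta$.*

*Proof.* Let $P_f$ be the law (1). If $f$ and $f+v$ belong to $\mathcal F$ and $v=0$ on $\{f=0\}$, their likelihood ratio is $(\mu_f/\mu_{f+v})(1+v/f)$. Taking its variance and using Lemma 2(iii), we get

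$$\chi^2(P_{f+v},P_f)\lesssim\int gv^2/f. \tag{16}$$

Choose a nonzero $\psi\in C_c^\infty(0,1)$ with $\int\psi=0$ and $|\psi|\le1/2$. Choose also $0\le\phi\in C_c^\infty(-1/2,3/2)$ with $\phi=1$ on $[0,1]$.

(i) We use four choices of a location $y_0$, a width $W$, and a scale $h\le\min(1,W)$.

| Case | $y_0$ | $W$ | $h$ |
|---|---|---|---|
| 1 | $0$ | $1$ | $n^{-1/(2\sigma+1)}$ |
| 2 | $0$ | $h$ | $n^{-1/(2\rho+1+\alpha)}$ |
| 3 | $n^{1/(1+\kappa-\gamma+\zeta)}$ | $y_0$ | $y_0^{-\zeta}$ |
| 4 (if $\gamma<\kappa$) | $n^{1/(\kappa-\gamma)}$ | $h$ | $y_0^{-\kappa/(\rho+1)}$ |

Put $a=h^\sigma W^{-1/r}$, and let $\epsilon>0$ be a small constant. In Cases 1 and 2, let $b=0$. In Cases 3 and 4, let $b(y)=\epsilon a\phi((y-y_0)/W)$; in these cases $aW=y_0^{-\kappa}$. For signs $\varepsilon_k=\pm1$, define

$$f_\varepsilon(y):=\Big(1-\int b\Big)f_*(y)+b(y)+\epsilon a\sum_{0\le k<\lfloor W/h\rfloor}\varepsilon_k\psi\Big(\frac{y-y_0}{h}-k\Big).$$

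For small $\epsilon$, this is a density. The sum $v$ of the last two terms satisfies $\|v^{(m)}\|_r\lesssim\epsilon h^{\sigma-m}$ for $m=d$ and $m=t$. Hence

$$\omega_{t-d}(v^{(d)},z)_r\lesssim\epsilon h^s\min\{1,(z/h)^{t-d}\},$$

and so $\|v^{(d)}\|_{B^s_{r,q}}\lesssim\epsilon$. Also $\int|y|^\kappa|v|\lesssim\epsilon$. Thus $f_\varepsilon\in\mathcal F$ for small $\epsilon$.

Suppose that two sign vectors differ only at $k$. In Cases 1 and 2, (16) is $\lesssim\epsilon^2a^2h$ and $\lesssim\epsilon^2a^2h^{1+\alpha}$, respectively. In Cases 3 and 4, $f_\varepsilon\ge\epsilon a/2$ on $[y_0,y_0+W]$, so (16) is $\lesssim\epsilon y_0^\gamma ah$. Each bound is $\lesssim\epsilon/n$. For small $\epsilon$, the two product laws are therefore within $1/2$ in total variation.

On the $k$th subinterval, the two derivatives are at $L^1$ distance $\gtrsim ah^{1-d}$. Averaging over the signs and summing over $k$, we find an $f_\varepsilon$ for which the mean $L^1$ error on $[y_0,y_0+W]$ is $\gtrsim Wah^{-d}$. By Hölder's inequality,

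$$\mathcal R_n(\hat v)\gtrsim ah^{-d}W^{1/p}.$$

The right side equals $n^{-\nu_i}$ in Case $i$.

(ii) and (iii). Let $h=(\ln n/n)^{1/(2\rho+1+\alpha)}$ and $f_k=f_*+\epsilon h^\rho\psi(\cdot/h-k)$. We use $0\le k<\lfloor1/h\rfloor$ in (ii), and only $k=0$ in (iii). As above, $f_k\in\mathcal F$. Put

$$\Delta_n:=\|f_k^{(d)}-f_*^{(d)}\|_p\sim\epsilon h^{s'},\qquad E_k:=\{\|\hat v-f_k^{(d)}\|_p<\Delta_n/2\}.$$

By (16), $\chi^2(P_{f_k},P_{f_*})\le C\epsilon^2\ln n/n$. The Cauchy–Schwarz inequality then gives

$$P_{f_k}^n(E_k)^2\le n^{C\epsilon^2}P_{f_*}^n(E_k).$$

In (ii), the events $E_k$ are disjoint, so $P_{f_*}^n(E_k)\le2h$ for some $k$. In (iii), Markov's inequality gives $P_{f_*}^n(E_0)=O(n^{-\delta})$. In both cases, a small fixed $\epsilon$ makes $P_{f_k}^n(E_k)$ tend to zero. Hence $\mathcal R_n(\hat v)\gtrsim\Delta_n$. □

## 5. Nonlinear Estimator and Optimality

Doubling $n$ does not change the order of any rate above. We therefore write the sample as $Y_1,\dots,Y_{2n}$ and use the first half in (9).

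Let $N_R':=\#\{i>n:Y_i\in O_R\}$. In a block of scale $h$ and radius $R$, take

$$\Lambda:=\begin{cases}K\ln\big(e\max(R,R_0)/h\big),&R\le1,\\ K\ln(e+N_R'),&R>1.\end{cases} \tag{17}$$

We consider two choices of $R_0$.

- **(A)** $R_0=1$. For this choice, put $\ell_n=\ln n$ if $\nu_2=\nu$, and $\ell_n=1$ otherwise.
- **(B)** $R_0=n^{-1/(2\rho+1+\alpha)}$, used only when $\alpha>0$. For this choice, put $\ell_n=1$.

Define

$$\hat F:=\sum_{j\ge0}\sum_k\hat c_{jk}^*\varphi(2^j\cdot-k).$$

Almost surely the observations are distinct, so this sum is finite because $K\ge2$. To normalize it, put

$$\hat m:=\int_{\Omega\cap[-1,1]}\hat F+\frac1n\sum_{i\le n}\frac{1\{|Y_i|>1\}}{g(Y_i)},\qquad \hat m_0:=\frac1n\Big(1+\sum_{i>n}\min\Big\{1,\frac1{g(Y_i)}\Big\}\Big).$$

The nonlinear estimator is

$$\hat f^{(d)}:=\frac{\hat F^{(d)}}{\max(\hat m,\hat m_0)}. \tag{18}$$

With choice (A), it depends on $g,d,p,t$, but not on $s,r,q,L,\kappa,M$. The target rate is

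$$\Psi_n:=(\ell_n/n)^\nu(\ln n)^{\iota-1}.$$

For $\beta>0$, let $\Gamma_\beta(z)=z^\beta$ if $0<z\le1$, and $\Gamma_\beta(z)=1+\ln z$ if $z>1$.

**Lemma 7.** *Let $a_1,a_2\ge0$ and $b_1,b_2>0$. Suppose that $0<\nu\le\min\{\beta,b_1/a_1,b_2/a_2\}$, where $b/0=\infty$, and that exactly $k$ of these three numbers equal $\nu$. Let $(x,y)$ run over a subset of $[1,\infty)^2$ with boundedly many points in each rectangle $[2^i,2^{i+1})\times[2^l,2^{l+1})$. Then, for real $n\ge8$,*

$$\sum_{(x,y)}x^{-b_1}y^{-b_2}\,\Gamma_\beta(x^{a_1}y^{a_2}/n)\lesssim n^{-\nu}(\ln n)^{(k-1)_+}. \tag{19}$$

*A sum in one variable is covered by taking $a_2=0$.*

*Proof.* We may assume that $x$ and $y$ are dyadic. Put $\nu'=\nu(1-1/\ln n)$ and $z=x^{a_1}y^{a_2}/n$. The summand is $n^{-\nu'}\sim n^{-\nu}$ times the product of

$$x^{a_1\nu'-b_1},\qquad y^{a_2\nu'-b_2},\qquad z^{-\nu'}\Gamma_\beta(z).$$

These factors correspond to $b_1/a_1$, $b_2/a_2$, and $\beta$, and each is bounded. The sum of a factor along a geometric progression in its own variable is $O(1)$ if its corresponding number exceeds $\nu$, and $O(\ln n)$ otherwise.

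If $k=0$ or $\beta=\nu$, bound the third factor and sum the other two. Otherwise, say $b_1/a_1=\nu$, so that $a_1>0$. Then bound the first factor, sum the third over $x$, and sum the second over $y$. □

**Lemma 8.** *If $\nu>0$, then, for either choice of $R_0$,*

$$\sum_{\rm blocks}h^{1/p-d}E\|\hat c^*-c\|_{\ell_p}\lesssim\Psi_n,\qquad \sum_{\rm blocks}h^{1/p-d}\|c\|_{\ell_p}\lesssim1. \tag{20}$$

*Proof.* We apply Lemma 5 conditionally on the second half of the sample. For a rank $i$, put $W=ih$. Only dyadic $W$ with $h\le W\le R$ occur, and Lemma 3 gives

$$c_{(i)}\lesssim h^\sigma W^{-1/r}. \tag{21}$$

For $R\le1$, (10) and Lemma 2 allow $H\sim1$ and $B=R/h$.

For $R>1$, put

$$w:=R^{-\kappa/(\rho+1)},\qquad w_*:=\Big(\int_{O_R}f\Big)^{1/(\rho+1)}\lesssim w,\qquad\Theta:=nR^{\gamma-\kappa}.$$

Radii with $w_*=0$ contribute nothing. For the others, Lemma 2(ii), applied to subintervals of $O_R$ of length $w_*$, shows that $f\lesssim w_*^\rho$ on $O_R$. By (10), we may take $H\sim w^\rho$ and $B=w/h$, and we also have

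$$c_{(i)}\lesssim R^{-\kappa}/W. \tag{22}$$

If $\xi$ runs over a geometric progression of ratio 2, then

$$\sum_{\xi\le1}\xi^{-d}\min\{\xi^\sigma,\sqrt{z/\xi}\}\lesssim\min(1,z)^{\nu_1},\qquad \sum_\xi\xi^{-d}\min\{\xi^\sigma,1,\sqrt{z/\xi}\}\lesssim\Gamma_{\nu_1}(z). \tag{23}$$

To see this, split the sums at $\xi=z^{1/(2\sigma+1)}$ when $z\le1$, and at $1$ and $z$ when $z>1$.

**(i) The terms $e_1$ and $e_2$ for $R\le1$.** Let $\ell=\ln(e\max(R,R_0)/W)$. If $i\le\Lambda$, then

$$\Lambda=K\ell+K\ln i\le K\ell+K\ln\Lambda,$$

so $\Lambda\lesssim\ell$. Both square roots in (11) are therefore $\lesssim(\ell/(nR^\alpha h))^{1/2}$.

Fix $R$ and $W$, and sum over $h$ using (21) and (23) with $\xi=h/W$. With $x=1/R$ and $y=R/W$, the total contribution to (20) is at most a constant times

$$\Sigma_1:=\sum(xy)^{-s'}\min\{1,\ x^{2\rho+1+\alpha}y^{2\rho+1}\ell/n\}^{\nu_1}. \tag{24}$$

Here $\ell\le\ln(exy)$. If $\alpha=0$, only $x=1$ occurs.

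**(ii) The term $e_1$ for $R>1$ and $W\le w$.** Put $x=R$ and $y=w/W$. The square root in $e_1$ is $\lesssim(w^\rho\ln(ey)/(nR^\gamma h))^{1/2}$. The same calculation gives

$$\Sigma_2:=\sum x^{-\kappa s'/(\rho+1)}y^{-s'}\min\{1,\ x^{\kappa-\gamma}y^{2\rho+1}\ln(ey)/n\}^{\nu_1}. \tag{25}$$

We bound $\Sigma_1$ and $\Sigma_2$ by Lemma 7. Ignoring logarithms, the ratio belonging to $x$ is $\nu_2$ in (24), when $\alpha>0$, and $\nu_4$ in (25). The ratio belonging to $y$ is $s'/(2\rho+1)$, which equals $\nu_2$ if $\alpha=0$ and exceeds it otherwise. Thus $k\le\iota$ in both sums. The logarithms are handled as follows.

- For choice (A) with $\nu_2>\nu$, use $\ell\lesssim(xy)^\delta$ and $\ln(ey)\lesssim y^\delta$. For small $\delta>0$, the affected ratios still exceed $\nu$.
- For choice (A) with $\nu_2=\nu$, the minima equal 1 when $xy\ge n$ in (24) or $y\ge n$ in (25). So both logarithms may be replaced by $\ln n$, and Lemma 7 applies with $n/\ln n$ in place of $n$.
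- For choice (B), the minimum in (24) equals 1 for $x\ge1/R_0$, even without $\ell$. For smaller $x$, $\ell=\ln(ey)$. So both logarithms may be replaced by $y^\delta$ with $0<\delta<\alpha$.

In all cases, $\Sigma_1+\Sigma_2\lesssim\Psi_n$.

**(iii) The term $e_1$ for $R>1$ and $w<W\le R$.** The square root in $e_1$ is now $\lesssim(R^{-\kappa-\gamma}/(nhW))^{1/2}$. Define $h_1$ by $h_1^\sigma W^{-1/r}=R^{-\kappa}/W$. By (21)–(23) with $\xi=h/h_1$, the sum over $h$ is

$$\lesssim h_1^{-d}W^{1/p-1}R^{-\kappa}\ \Gamma_{\nu_1}\Big(\frac{R^{\kappa-\gamma}W}{nh_1}\Big).$$

Write $R=xy$ and $W=x^{-\kappa/(\rho+1)}y$. This is an invertible linear change of the logarithms, and $w\le W\le R$ means exactly that $x,y\ge1$. Since $h_1=x^{-\kappa/(\rho+1)}y^{-\zeta}$, the total is at most a constant times

$$\Sigma_3:=\sum x^{-\kappa s'/(\rho+1)}\,y^{-(1+\kappa-1/p-d\zeta)}\ \Gamma_{\nu_1}\big(x^{\kappa-\gamma}y^{1+\kappa-\gamma+\zeta}/n\big). \tag{26}$$

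The three numbers in Lemma 7 are $\nu_1,\nu_4,\nu_3$. Hence $\Sigma_3\lesssim\Psi_n$.

These computations also prove the second claim of (20). Indeed, $\|c\|_{\ell_p}\lesssim\sum_ii^{1/p}c_{(i)}$. Without the square roots, the minima in (24) and (25) become 1. Since $h\le1$, the factor $\Gamma_{\nu_1}$ in (26) becomes $\ln(e/h_1)\lesssim\ln(exy)$. All three sums converge.

**(iv) The term $e_2$ for $R>1$.** If $(p,d)\ne(1,0)$, let $\eta=s'/(\rho+1)<1$. Then $\eta>\nu_2$ and $\kappa\eta/(\kappa-\gamma)=\nu_4$. If $(p,d)=(1,0)$, then $s'=\rho+1$ and $\nu_4>\nu_3$. In that case, choose $\eta<1$ so close to 1 that $\eta>\nu_2$ and $\kappa\eta/(\kappa-\gamma)>\nu_3$. In both cases,

$$v^{\rho+1}\sum_{v\le h\le1}h^{1/p-d-1}\lesssim v^{(\rho+1)\eta}\qquad(0<v\le1), \tag{27}$$

and Lemma 7 gives

$$\sum_{R>1}R^{-\kappa\eta}\min(1,\Theta^{-1})^\beta\lesssim\Psi_n\qquad\text{for }\beta\in\{\nu_1,\eta\}. \tag{28}$$

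Let $\bar\Lambda=\ln(e+\Theta)$. Since $EN_R'\lesssim\Theta$ and $\ln^2(e+\cdot)$ is concave, $E\Lambda^2\lesssim\bar\Lambda^2$. The function $e_2$ is nondecreasing, and monotonicity of $c_{(i)}$ gives $e_2(z\bar\Lambda)\lesssim z^2e_2(\bar\Lambda)$ for $z\ge1$. Therefore $Ee_2(\Lambda)\lesssim e_2(\bar\Lambda)$.

Fix $\delta>0$ with $\delta(\rho+1)<1/2-\nu_1$. If $\Theta\le1$ or $B\ge\Theta^\delta$, then $\bar\Lambda\min(1,B)\lesssim\ln(1+B/i)$ for $i\le\bar\Lambda$. For these blocks, $e_2(\bar\Lambda)\lesssim e_1$.

In the remaining blocks, $\Theta>1$ and $h>w\Theta^{-\delta}$. Since $uH\sim w^{2\rho}B/\Theta$,

$$e_2(\bar\Lambda)\lesssim\bar\Lambda^{3/2}\Theta^{-1/2}w^{\rho+1}/h.$$

By (27) with $v=w\Theta^{-\delta}$, their contribution at radius $R$ is

$$\lesssim\bar\Lambda^{3/2}\Theta^{-1/2+\delta(\rho+1)}R^{-\kappa\eta}\lesssim R^{-\kappa\eta}\Theta^{-\nu_1}.$$

Now apply (28).

**(v) The term $e_3$ for $R>1$.** Let $\lambda_*:=EN_R'\sim nR^\gamma w_*^{\rho+1}$. The binomial lower tail bound $P(N_R'\le\lambda_*/2)\le e^{-\lambda_*/8}$ gives

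$$Ee^{-\Lambda/p}\lesssim(1+\lambda_*)^{-K/p}.$$

In each block, $\sum_k\lambda_k\le\lambda_*$. Since $f\lesssim w_*^\rho$ on $O_R$, also $\lambda_k\lesssim\lambda_*h/w_*$. Hence

$$\sum_k\lambda_k^K\lesssim\lambda_*^K\min(1,h/w_*)^{K-1}.$$

Moreover, $u\sim w_*^{\rho+1}/(\lambda_*h)$. The contribution at radius $R$ is thus

$$\lesssim\frac{w_*^{\rho+1}}{1+\lambda_*}\sum_{h\le1}h^{1/p-d-1}\min(1,h/w_*)^{(K-1)/p}.$$

The terms with $h<w_*$ decay geometrically as $h$ decreases, because $K-1>p(d+1)$. By (27) and $\eta<1$, the contribution is

$$\lesssim\Big(\frac{w_*^{\rho+1}}{1+\lambda_*}\Big)^\eta\lesssim\min\Big\{R^{-\kappa},\frac1{nR^\gamma}\Big\}^\eta=R^{-\kappa\eta}\min(1,\Theta^{-1})^\eta.$$

Again (28) applies.

**(vi) The term $e_3$ for $R\le1$.** Here $e_3\lesssim e^{-\Lambda/p}(R/h)^{1/p}u^{1/2}$. By (17), summation over $h\le R$ gives a contribution

$$\lesssim n^{-1/2}R^{1/p-d-(1+\alpha)/2}\min(1,R/R_0)^{K/p}.$$

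For $R\le R_0$, these terms increase geometrically in $R$. With choice (A), their sum is therefore $\lesssim n^{-1/2}$. With choice (B), the terms for $R_0\le R\le1$ form a geometric progression whose end values have orders $n^{-\nu_2}$ and $n^{-1/2}$. The total is then $\lesssim n^{-\nu_2}+n^{-1/2}\ln n$. Both bounds are $\lesssim\Psi_n$, since $\nu\le\nu_1<1/2$. □

We can now prove the main result.

**Theorem 9.** *Assume (2), (3), $s+d<t$, and $\nu_3>0$.*

*(a) With the adaptive choice (A), the estimator (18) satisfies*

$$\sup_{f\in\mathcal F}E\|\hat f^{(d)}-f^{(d)}\|_p\lesssim(\ln n)^{\iota-1}\begin{cases}n^{-\nu},&\nu<\nu_2,\\ (\ln n/n)^{\nu},&\nu=\nu_2.\end{cases} \tag{29}$$

*(b) If $\alpha>0$, then with choice (B) the same risk is $\lesssim n^{-\nu}(\ln n)^{\iota-1}$.*

*Proof.* Since $\varphi\in C^d$ has compact support,

$$\Big\|\frac{d^m}{dy^m}\sum_kv_k\varphi(2^jy-k)\Big\|_p\lesssim h^{1/p-d}\|v\|_{\ell_p}\qquad(0\le m\le d).$$

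By Lemmas 3 and 8, the series (6) converges to $F$ in $W_p^d(\Omega)$, and

$$\|f^{(d)}\|_p\lesssim1,\qquad E\|\hat F-F\|_p+E\|\hat F^{(d)}-F^{(d)}\|_p\lesssim\Psi_n. \tag{30}$$

Next, we compare $\hat m$ with $m:=\int F=1/\mu$. By (30), the integral over $\Omega\cap[-1,1]$ has mean absolute error $\lesssim\Psi_n$. Split the empirical sum in $\hat m$ over the sets $\{R/2<|y|\le R\}$ with $R>1$ dyadic. Each part is nonnegative and unbiased for the corresponding integral of $F$. Its mean is $\lesssim R^{-\kappa}$ and its variance is $\lesssim R^{-2\kappa}/\Theta$. Thus, by (28),

$$E|\hat m-m|\lesssim\Psi_n+\sum_{R>1}R^{-\kappa}\min(1,\Theta^{-1/2})\lesssim\Psi_n. \tag{31}$$

This argument does not require $1/g(Y_1)$ to have finite variance.

Finally, let $m_0=\int\min(g,1)F$. By Lemma 2(iii), $1\lesssim m_0\le m$. Since $\hat m_0\ge1/n$, Hoeffding's inequality gives $E\hat m_0^{-1}\lesssim1$. Also,

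$$E\big[\hat m_0^{-1}(\hat m_0-m)_+\big]\le m^{-1}E|\hat m_0-m_0|\lesssim n^{-1/2}.$$

From $F=mf$ and (18), we obtain

$$\|\hat f^{(d)}-f^{(d)}\|_p\le\hat m_0^{-1}\Big(\|\hat F^{(d)}-F^{(d)}\|_p+\|f^{(d)}\|_p\big(|\hat m-m|+(\hat m_0-m)_+\big)\Big). \tag{32}$$

On the event $\mathcal G:=\{\hat m_0\ge m_0/2\}$, the right side has mean $\lesssim\Psi_n$ by (30) and (31).

The complement needs a separate argument, because both $\hat m_0$ and (17) use the second half of the sample. We have $P(\mathcal G^c)\le e^{-cn}$. Let $\mathcal E$ be the conditional mean, given the second half, of $\|\hat F^{(d)}-F^{(d)}\|_p+|\hat m-m|$. It suffices to bound $\mathcal E$ by a fixed power of $n$.

In the proof of Lemma 8, only steps (iv) and (v) depend on the second half, and there $1\le\Lambda\le K\ln(e+n)$. In step (iv), this gives $e_2(\Lambda)\lesssim(\ln n)^2e_2(\bar\Lambda)$. In step (v), $\lambda_*\le n$ gives

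$$e^{-\Lambda/p}\le1\le(1+n)^{K/p}(1+\lambda_*)^{-K/p}.$$

Hence $\mathcal E\lesssim n^{K/p}\Psi_n$ almost surely, and

$$E\big[\hat m_0^{-1}\mathcal E\,1_{\mathcal G^c}\big]\lesssim n^{1+K/p}e^{-cn}\Psi_n\lesssim\Psi_n.$$

Taking expectations in (32) completes the proof. □

Theorems 6 and 9 together give the following.

**Corollary 10.** *Assume (2), (3), (15), $\nu>0$, and $\iota=1$. Then*

$$\inf_{\hat v}\sup_{f\in\mathcal F}E\|\hat v-f^{(d)}\|_p\sim\begin{cases}(\ln n/n)^\nu,&\alpha=0\text{ and }\nu=\nu_2,\\ n^{-\nu},&\text{otherwise.}\end{cases}$$

*For $s+d<t$, the adaptive estimator attains this order unless $\alpha>0$ and $\nu=\nu_2$. In that case it attains $(\ln n/n)^\nu$, and no estimator whose risk at $f_*$ is $O(n^{-\nu-\delta})$ for some $\delta>0$ has a smaller order.*

In the exceptional case, $\nu$ increases strictly when $s$ is increased slightly. So the condition at $f_*$ holds for every estimator that is also minimax, up to logarithms, on a slightly smoother class containing $f_*$. In this sense the logarithm is the exact price of adaptation.

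*Remark 11.* Put $\varepsilon=(2\sigma+1)/p-(2d+1)/r$. Direct computation shows that $\nu_2-\nu_1$ has the sign of $\varepsilon-\alpha s$, and that $\nu_3-\nu_1$ has the sign of $(1+\kappa+\gamma)s-\varepsilon$. If $\gamma\ge0$, then $\nu_4>\nu_2$, so the fourth regime requires a decaying bias function.

*Remark 12.* Theorem 17 of [7] concerns $\alpha=\gamma=0$ and $r<p$. In that case $\varepsilon<2s$, so $\kappa=1$ already gives $\nu_3>\nu_1$. The bound (29) becomes

$$n^{-s/(2(s+d)+1)},\qquad (\ln n/n)^{\nu_2}\ln n,\qquad (\ln n/n)^{\nu_2},$$

according as $r$ is greater than, equal to, or less than $(2d+1)p/(2(s+d)+1)$. The logarithmic factor of [7] in the first case disappears, and the estimator needs no knowledge of $s$ or $r$. A bounded first moment replaces compact support, and (3) replaces $s>1/r$. A support interval of bounded length at an unknown location is covered by centring the data at one extra observation.

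*Remark 13.* For length bias on $[0,\infty)$ with bounded mean, take $\alpha=\gamma=\kappa=1$. The density need not vanish at zero. For example, let $d=p=1$ and $r=\infty$, and assume (15). The minimax risk has order $n^{-(s-1)/(s+3)}$ for $1<s<3$ and $n^{-s/(2s+3)}$ for $s>3$. For $s\le1$, it does not tend to zero.

*Remark 14.* The fourth regime does occur. Take $g(y)=(1+y^2)^{-1}$, $\kappa=d=1$, and $s=p=r=2$. Then

$$(\nu_1,\nu_2,\nu_3,\nu_4)=(2/7,\ 1/3,\ 2/9,\ 4/21).$$

Under (15), the minimax risk has the exact order $n^{-4/21}$, and the adaptive estimator attains it.

*Remark 15.* For $\nu>0$ and $\iota>1$, our bounds determine the exponent $\nu$ but not the exact power of $\ln n$. This includes the critical case of [7].

## References

[1] D. L. Donoho, I. M. Johnstone, G. Kerkyacharian, and D. Picard, "Density estimation by wavelet thresholding," *The Annals of Statistics*, vol. 24, pp. 508–539, 1996.

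[2] Y. Liu and H. Wang, "Wavelet estimations for density derivatives," *Science China Mathematics*, vol. 56, pp. 483–495, 2013.

[3] Y. Vardi, "Nonparametric estimation in the presence of length bias," *The Annals of Statistics*, vol. 10, pp. 616–620, 1982.

[4] M. C. Jones, "Kernel density estimation for length biased data," *Biometrika*, vol. 78, pp. 511–519, 1991.

[5] S. Efromovich, "Density estimation for biased data," *The Annals of Statistics*, vol. 32, pp. 1137–1161, 2004.

[6] C. Chesneau, "Wavelet block thresholding for density estimation in the presence of bias," *Journal of the Korean Statistical Society*, vol. 39, pp. 43–53, 2010.

[7] J. Wang, Z. Geng, and F. Jin, "Optimal wavelet estimation of density derivatives for size-biased data," *Abstract and Applied Analysis*, vol. 2014, Article ID 512634, 2014.

[8] M. H. Montoril, A. Pinheiro, and B. Vidakovic, "Wavelet-based estimation of power densities of size-biased data," arXiv:2112.12895.

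[9] A. Juditsky and S. Lambert-Lacroix, "On minimax density estimation on $\mathbb R$," *Bernoulli*, vol. 10, pp. 187–220, 2004.

[10] P. Reynaud-Bouret, V. Rivoirard, and C. Tuleau-Malot, "Adaptive density estimation: a curse of support?" *Journal of Statistical Planning and Inference*, vol. 141, pp. 115–139, 2011.

[11] A. Goldenshluger and O. Lepski, "On adaptive minimax density estimation on $\mathbb R^d$," *Probability Theory and Related Fields*, vol. 159, pp. 479–543, 2014.

[12] M. Sart, "Non linear wavelet density estimation on the real line," preprint.

[13] S. Gaïffas, "On pointwise adaptive curve estimation with a degenerate random design," arXiv:math/0503715.

[14] A. Antoniadis, M. Pensky, and T. Sapatinas, "Nonparametric regression estimation based on spatially inhomogeneous data: minimax global convergence rates and adaptivity," *ESAIM: Probability and Statistics*, vol. 18, pp. 1–41, 2014.

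[15] M. Pensky, "Spatially inhomogeneous linear inverse problems with possible singularities," *The Annals of Statistics*, vol. 41, pp. 2668–2697, 2013.

[16] M. Sart, "Minimax bounds for Besov classes in density estimation," *Electronic Journal of Statistics*, vol. 15, pp. 3184–3216, 2021.

[17] C. de Boor and G. J. Fix, "Spline approximation by quasiinterpolants," *Journal of Approximation Theory*, vol. 8, pp. 19–45, 1973.

[18] L. Birgé and P. Massart, "Gaussian model selection," *Journal of the European Mathematical Society*, vol. 3, pp. 203–268, 2001.

[19] F. Abramovich, Y. Benjamini, D. L. Donoho, and I. M. Johnstone, "Adapting to unknown sparsity by controlling the false discovery rate," *The Annals of Statistics*, vol. 34, pp. 584–653, 2006.

[20] R. A. DeVore and G. G. Lorentz, *Constructive Approximation*, Springer, Berlin, 1993.

[21] I. Daubechies, *Ten Lectures on Wavelets*, SIAM, Philadelphia, 1992.

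[22] W. Härdle, G. Kerkyacharian, D. Picard, and A. Tsybakov, *Wavelets, Approximation, and Statistical Applications*, Springer, New York, 1998.

[23] A. B. Tsybakov, *Introduction to Nonparametric Estimation*, Springer, New York, 2009.

[24] O. V. Lepski, "On a problem of adaptive estimation in Gaussian white noise," *Theory of Probability and Its Applications*, vol. 35, pp. 454–466, 1990.

[25] L. D. Brown and M. G. Low, "A constrained risk inequality with applications to nonparametric functional estimation," *The Annals of Statistics*, vol. 24, pp. 2524–2535, 1996.
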